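\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\G}{\mathcal G}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Metastability in the generalized Hopfield model without detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lifetime of a memory in networks of $n$ spins whose flip rates are Lipschitz functions of the overlaps with a family of patterns. There need not be a Hamiltonian, and there may be exponentially many patterns. We assume that the rates are bounded and rarely very small, and that a uniformly random configuration has small overlap with all patterns. The memory is a uniformly attracting equilibrium or cycle of bounded period of the mean field equation, which can be left at bounded cost. We prove that its lifetime is exponentially distributed up to an exponentially small error. The exponent of the lifetime is given by a least action principle, up to arbitrarily small changes of the action and of the threshold defining the loss of the memory. The result covers the uniformly linearly stable nonzero states of Hopfield networks with bounded asymmetric couplings between $\alpha n$ random patterns, for small $\alpha$. The main tool is a large deviation principle for trajectories that requires neither lumping nor a limiting model.
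\end{abstract}

\section{Introduction}

In the generalized Hopfield model, $n$ spins interact through their overlaps with a family of patterns. Shkolnikov \cite{S} studied its metastable exit times for finitely many patterns with finitely many values and for a reversible dynamics. The network then reduces to a chain of fixed dimension, to which potential theory applies. A memory, however, is meant to hold many patterns, and asymmetric couplings were considered already by Hopfield \cite{H}. With many patterns there is no finite-dimensional reduction, and with asymmetric couplings the invariant measure is unknown. In this paper we remove both restrictions.

For $u,v\in\R^n$ write $[u]=\frac1n\sum_iu_i$, $\langle u,v\rangle=[uv]$, $|u|=\langle u,u\rangle^{1/2}$ and $|u|_1=\frac1n\sum_i|u_i|$. Products and functions of vectors are taken coordinatewise. The patterns form a nonempty set $\Xi\subset\{\xi:|\xi|\le1\}$ of any cardinality, and we put
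\[
\|x\|=\sup_{\xi\in\Xi}|\langle\xi,x\rangle|\le|x|.
\]
For a function of time, $\|x\|_N=\sup_{t\le N}\|x_t\|$. Let $\C=[-1,1]^n$, and let $\pi_x$ be the product measure on $\{-1,1\}^n$ with mean $x\in\C$. Given $c^\pm:\C\to(0,\infty)^n$, we consider the continuous time Markov chain $(\sigma_t)$ in which spin $i$ flips from $\mp1$ to $\pm1$ at rate $c_i^\pm(\sigma_t)$. Below, $K\ge1$ is fixed and $\delta$ will be small.

\begin{assumption}\label{A1}
For all $x,y\in\C$ and $u\ge0$:
\begin{itemize}
\item[(a)] $K^{-1}\le c_i^+(x)+c_i^-(x)\le K$ for all $i$, and $|c^\pm(x)-c^\pm(y)|\le K\|x-y\|$;
\item[(b)] $[(\log(1/c^\pm(x))-u)_+]\le Ke^{-u^2/K}+\delta$;
\item[(c)] $n\ge1/\delta$, and $\E\|\varepsilon\|\le\delta$ for $\varepsilon$ uniform on $\{-1,1\}^n$.
\end{itemize}
\end{assumption}

\noindent{\bf Remark.} Rates that are bounded below satisfy (b) with $\delta=0$ and a suitable $K$. The weaker form is needed for Hebbian couplings, whose local fields are unbounded. For $p$ arbitrary patterns, $\E\|\varepsilon\|\le(2\log(2p)/n)^{1/2}$, so (c) allows $p\le\frac12e^{\delta^2n/2}$. In particular, the continuous time version of the model of \cite{S} satisfies the assumption for large $n$.\medskip

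The mean field equation is
\begin{equation}\label{ode}
\dot x=b(x),\qquad b(x)=(1-x)c^+(x)-(1+x)c^-(x).
\end{equation}
The field $b$ is $5K$-Lipschitz for $|\cdot|$, and its flow $\varphi_t$ preserves $\C$. A \emph{solution} always means a solution of \eqref{ode}, and a \emph{path} is an absolutely continuous curve in $\C$. The action $S$ of a path is defined by
\begin{gather*}
H(x,\theta)=\sum_\pm\Big[\frac{1\mp x}2\,c^\pm(x)\,(e^{\pm2\theta}-1)\Big],\\
L(x,u)=\sup_{\theta\in\R^n}\{\langle\theta,u\rangle-H(x,\theta)\},\qquad S(x)=\int L(x_t,\dot x_t)\,dt .
\end{gather*}

A \emph{memory} $\OO$ is an equilibrium of \eqref{ode} or a periodic orbit of period at most $K$. We decide whether it has been lost by observing the overlaps during the last $T$ units of time, where $0\le T\le K$. Let $D$ be a measurable function on c\`adl\`ag curves $[0,T]\to\C$ with $|D(x)-D(y)|\le K\|x-y\|_T$. For $t\ge T$, let $D_t(x)$ be its value on the restriction of $x$ to $[t-T,t]$. The lifetime and the cost of forgetting are
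\begin{align}
\tau&=\inf\{t\ge T:\ D_t(\sigma)>0\},\notag\\
V(s)&=\inf\{S(x):\ t\ge T,\ x\text{ a path on }[0,t],\ x_0\in\OO,\ D_t(x)>s\}.\label{V}
\end{align}
Distances to $\OO$ are always measured in $|\cdot|$.

\begin{assumption}\label{A2}
There is a function $t_0:(0,1)\to[1,\infty)$ such that:
\begin{itemize}
\item[(a)] $D\le-1$ on the solutions that lie in $\OO$;
\item[(b)] for every $\rho\in(0,1)$, each solution with $D_T(x)\le1$ is within $\rho$ of $\OO$ at all times $t\ge t_0(\rho)$;
\item[(c)] $V(1)\le K$.
\end{itemize}
\end{assumption}

\noindent{\bf Remark.} Let $\OO=\{m\}$. For $T=0$ and $D(x)=\|x_0-m\|/r-1$, the lifetime is the exit time from a ball of overlaps. If $\|x_0-m\|$ is replaced by $\inf_{t\le T}\|x_t-m\|$, it is the time of the first absence of duration $T$ from this ball. One may also use the time average of $\|x_t-m\|$. Along solutions, $\frac d{dt}|x-m|\le-|x-m|/K+4K\|x-m\|$, so in that case $D_T\le1$ implies $\min_{t\le T}|x_t-m|\le2K/T+8K^2r$. For small $r$ and large $T$, condition (b) therefore follows from uniform local asymptotic stability of $m$. Nothing is assumed about saddle points, other attractors or the boundary of the basin.\medskip

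Let $\G$ be the set of configurations $\sigma$ such that the solution started at $\sigma$ has $D_t\le-\frac12$ for all $t\ge T$. The following is our main theorem.

\begin{theorem}\label{main}
Given $K$, $t_0$ and $\eta\in(0,\frac14)$, there are $\delta,c_0>0$ with the following property. Under Assumptions \ref{A1} and \ref{A2} there is a number $\bar\tau$ such that, for every $\sigma\in\G$,
\begin{equation}\label{law}
\sup_{t\ge0}\big|\PP_\sigma(\tau>t)-e^{-t/\bar\tau}\big|\le e^{-c_0n},\qquad
\big|\E_\sigma\tau/\bar\tau-1\big|\le e^{-c_0n},
\end{equation}
and
\begin{equation}\label{exponent}
V(-\eta)-\eta\le\frac1n\log\bar\tau\le V(\eta)+\eta .
\end{equation}
Moreover, $\pi_m(\G)\ge1-\eta$ for all $m\in\OO$, and $V(-\eta)\ge v_0$ for some $v_0>0$ depending only on $K$ and $t_0$.
\end{theorem}

For random patterns, $V$ can be replaced by a quantity that depends neither on the disorder nor on $n$. Let $\xi(1),\dots,\xi(n)$ be independent and uniform on $\{-1,1\}^p$, and let $A$ be a real $p\times p$ matrix. The asymmetric Hopfield network has the rates
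\begin{equation}\label{hop}
c_i^\pm(x)=\tfrac12\big(1\pm\tanh(\xi(i)\cdot AX(x))\big),\qquad X(x)=\frac1n\sum_ix_i\xi(i).
\end{equation}
The \emph{reference network} has the same rates, but has $2^p$ sites, one for each vector in $\{-1,1\}^p$. Along its solutions, $\dot X=B(X)$ with $B(X)=\E(\xi\tanh(\xi\cdot AX))-X$, as in \cite{CR}. Fix a zero $X^*$ of $B$ and $T\ge0$, and write $|\cdot|_2$ for the Euclidean norm of $\R^p$. Consider the paths of the reference network that start at $\tanh(\xi\cdot AX^*)$ and satisfy $|X-X^*|_2>r$ throughout a closed time interval of length $T$. Let $W(r)$ be the infimum of their actions.

\begin{theorem}\label{hopfield}
For every $K$ there is $R>0$ such that, for all $T\ge0$ and $0<\eta<r<R$, the following holds with some $\alpha,c_0>0$. Suppose that
\[
1\le p\le\alpha n,\qquad\|A\|_{\rm op}\le K,\qquad|X^*|_2\ge1/K,\qquad\|e^{tB'(X^*)}\|_{\rm op}\le Ke^{-t/K}\quad(t\ge0).
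\]
Let $\tau$ be the first time at which $|X(\sigma_t)-X^*|_2>r$ has held for $T$ consecutive units of time. Then, with probability at least $1-e^{-c_0n}$ over the patterns, there is $\bar\tau$ such that \eqref{law} holds whenever $|X(\sigma)-X^*|_2\le Rr$, and
\[
W(r-\eta)-\eta\le\frac1n\log\bar\tau\le W(r+\eta)+\eta .
\]
\end{theorem}

For example, let $\beta>1$, and let $m_\beta$ be the positive root of $m=\tanh\beta m$. For $A=\beta\,{\rm Id}$, each retrieval state $X^*=m_\beta e_\mu$ has $B'(X^*)=(\beta(1-m_\beta^2)-1){\rm Id}$, which is negative definite. By the implicit function theorem, it persists under all perturbations of $A$ that are small in operator norm, uniformly in $p$. These include the couplings from each pattern to its successor proposed in \cite{H}.

In the next case the exponent is explicit. Put $I(u)=\int_0^u\artanh v\,dv$ and $f(u)=I(u)-\beta u^2/2$.

\begin{theorem}\label{directed}
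For every $\beta>1$ there is $s_0>0$ such that, for all $a\in(0,m_\beta)$ and $\eta>0$, the following holds with some $\delta,c_0>0$. Let $P$ be a doubly stochastic matrix with $\frac1n\sum_{i,j}P_{ij}^2\le\delta^2$, and with $|Py|\le s_0|y|$ whenever $[y]=0$. Let $c^\pm(x)=\frac12(1\pm\tanh(\beta Px))$, and start from $\sigma\equiv1$. Then the first time at which $[\sigma_t]<a$ satisfies \eqref{law}, with
\[
\Big|\frac1n\log\bar\tau-\big(f(a)-f(m_\beta)\big)\Big|\le\eta .
\]
\end{theorem}

This covers regular directed graphs of large degree whose normalized second singular value is at most $s_0$. Since $s_0$ does not depend on $\eta$, an asymmetry of fixed size leaves the Curie--Weiss exponent unchanged as the degree grows.

The potential theoretic approach of \cite{BEGK} was carried to continuous random fields in \cite{BBI1} and to Hopfield models with few patterns in \cite{adH,S}. It also addresses the prefactor of the mean exit time, which we do not compute, but these works rely on reversibility. Exponential laws go back to \cite{CGOV}, and their proof by coupling to \cite{MOS}. They were obtained for the random field Curie--Weiss model in \cite{BBI2} and for a non-reversible exchangeable network in \cite{LM}. Formula \eqref{exponent} is of Freidlin--Wentzell type \cite{FW}. Large deviations for trajectories are known for exchangeable systems \cite{DG,DRW}, for Kac interactions \cite{Co}, and on random graphs that approximate a limiting kernel \cite{CDG,OR}. These results use an empirical measure on a fixed space. We know of no earlier result of the type of Theorem \ref{main} when there is no such space.

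Condition (c) of Assumption \ref{A1} is borrowed from the static theory of nonlinear large deviations \cite{CD,El,Au}, and Theorem \ref{ldp} below is a counterpart of that theory on path space. We cover the trajectories by few convex tubes and show that the mean trajectory of a likely tube has small action. Conditioning on convex sets is an idea of Csisz\'ar \cite{Cs}, and convex coverings are used for random graphs in \cite{CoD}. For the exponential law, we show that two copies of the network can be steered to the same product measure at small entropy cost. They therefore meet long before the memory is lost, and no contraction of the microscopic dynamics is needed.

Section 2 contains the large deviation principle. Theorem \ref{main} is proved in Section 3, and Theorems \ref{hopfield} and \ref{directed} in Section 4.

\section{Large deviations for the trajectories}

Assumption \ref{A1} is in force throughout this section. ``For small $\delta$'' means for $\delta$ below a threshold that depends only on $K$ and on the parameters fixed beforehand. This also forces $n$ to be large. Time horizons $N$ are at least $1$.\medskip

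\noindent{\bf 2.1. Consequences of small overlaps.} The covering argument below is Maurey's empirical method, see \cite{Ve}.

\begin{lemma}\label{width}
(i) If $Y$ has independent coordinates in $[-\Lambda,\Lambda]$, then $\E\|Y-\E Y\|\le2\Lambda\delta$.

(ii) Given $\rho,\eta>0$, for small $\delta$ the cube $\C$ is covered by at most $e^{\eta n}$ balls of radius $\rho$ for $\|\cdot\|$.
\end{lemma}

\begin{proof}
1) Symmetrization gives $\E\|Y-\E Y\|\le2\E\|\varepsilon Y\|$. The convex function $y\mapsto\E\|\varepsilon y\|$ attains its maximum over $[-\Lambda,\Lambda]^n$ at a vertex, where it is at most $\Lambda\delta$.

2) For $x\in\C$, let $Y_i=\operatorname{sign}(x_i)/\sqrt\delta$ with probability $\sqrt\delta|x_i|$, and $Y_i=0$ otherwise, independently. By (i) and Markov's inequality, some outcome has $\|Y-x\|\le6\sqrt\delta$ and at most $3\sqrt\delta n$ nonzero entries. There are at most $(2e/(3\sqrt\delta))^{3\sqrt\delta n}$ such sparse vectors in $\{0,\pm1/\sqrt\delta\}^n$.
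\end{proof}

\noindent{\bf 2.2. Regularity of the action.} This subsection uses only parts (a) and (b) of Assumption \ref{A1}. For $a=(a^+,a^-)$ with entries in $(0,K]$, define $H^a$ and $L^a$ by replacing $c(x)$ with $a$. Then $H^a$ is affine in $x$, so $L^a$ is jointly convex. Also $L^a\ge0$ and $L^a(x,0)\le K$.

For $\kappa\in(0,1)$ let $c_\kappa=\max(c,\kappa)$, and let $S_\kappa$ be the action for these rates. Since $H^{c_\kappa(x)}(x,\theta)\ge H(x,\theta)-\kappa$, we have $S_\kappa\le S+\kappa N$ on $[0,N]$.

A \emph{control} for a path $y$ is a pair of measurable functions $g^\pm_t\in[0,\infty)^n$ with $\dot y=(1-y)g^+-(1+y)g^-$. Its cost is
\[
J(y,g)=\int\sum_\pm\Big[\frac{1\mp y_t}2\,\ell(g_t^\pm,c^\pm(y_t))\Big]dt,\qquad\ell(g,c)=g\log\frac gc-g+c .
\]
As $\ell(g,c)=\sup_\theta\{g\theta-c(e^\theta-1)\}$, we have $S(y)\le J(y,g)$. In the interior of $\C$, equality holds for $g^\pm=c^\pm e^{\pm2\theta}$, where $\theta$ is the maximizer in the definition of $L$.

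\begin{lemma}\label{det}
(i) For $\lambda\in(0,1)$ there is $C_\lambda$, depending only on $K$ and $\lambda$, such that the following holds for every $\kappa$ and small $\delta$. If $a'=c_\kappa(y)$ with $y\in\C$, and $d=C_\lambda\sum_\pm|a^\pm-a'^\pm|$, then
\[
H^a(x,\lambda\theta)\le\lambda H^{a'}(x,\theta)+d,\qquad\lambda L^{a'}(x,u)\le L^a(x,u)+d .
\]

(ii) Paths with $S_\kappa\le M$ have a modulus of continuity for $|\cdot|$ that depends only on $K$ and $M$.

(iii) If $S(x)\le s\le1$ on $[0,N]$, then $\sup_t|x_t-\varphi_t(x_0)|\le C(K,N)s^{1/4}$.

(iv) Let $x,x'\in\C$ and $|x-x'|\le\rho<1$. The segment from $x$ to $x'$, run at constant speed in time $\rho$, has a control of cost at most $\omega(\rho)+2\delta$. Here $\omega$ depends only on $K$, and $\omega(0+)=0$. The control is bounded by $2/(\rho(1-\max_i|x_i'|))$.
\end{lemma}

\begin{proof}
1) Put $q=1/(1-\lambda)$. For numbers $a,a'\in(0,K]$, Young's inequality gives
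\[
a(e^{\lambda\theta}-1)-\lambda a'(e^\theta-1)\le(1-\lambda)a^qa'^{1-q}+\lambda a'-a\le|a-a'|(K/a')^q .
\]
For the last step, note that the middle expression vanishes at $a=a'$ and has derivative $(a/a')^{q-1}-1$ in $a$. By Cauchy--Schwarz, it remains to bound $[c_\kappa^\pm(y)^{-2q}]$. With $v=\log(1/c^\pm(y))$, Taylor's formula yields
\[
c_\kappa^\pm(y)^{-2q}\le1+2qv_++4q^2\int_0^{\log(1/\kappa)}e^{2qu}(v-u)_+\,du .
\]
By Assumption \ref{A1}(b), the average is bounded in terms of $K$ and $q$ once $\delta\le\kappa^{2q}$. The inequality for $L$ follows by Legendre transformation.

2) Testing $L$ with $\theta=u\operatorname{sign}(x_t-x_s)$ gives $u|x_t-x_s|_1\le M+Ke^{2u}|t-s|$ for every $u>0$. Moreover, $|x_t-x_s|^2\le2|x_t-x_s|_1$. This proves (ii).

3) If all $|\theta_i|\le\sqrt s$, then $H(x,\theta)\le\langle\theta,b(x)\rangle+5Ks$. Taking $\theta=\sqrt s\operatorname{sign}(\dot x-b(x))$, we get $\int|\dot x-b(x)|_1\le(1+5KN)\sqrt s$. The entries of $x_t-x_0-\int_0^tb(x)$ are bounded by $2+2KN$, so its norm $|\cdot|$ is at most $Cs^{1/4}$. Gronwall's inequality proves (iii).

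4) Call the segment $y$. At a site with $d=x'_i-x_i>0$, take $g_i^+=d/(\rho(1-y_i))$ and $g_i^-=0$. Proceed symmetrically if $d<0$, and take $g_i^\pm=0$ if $d=0$. For $d>0$ we have $\int_{x_i}^{x_i+d}\log\frac1{1-v}\,dv\le d\log(e/d)$, so the site costs at most
\[
\frac d2\log\frac1\rho+\frac d{2\rho}\int_0^\rho\log\frac1{c_i^+(y_t)}\,dt+K\rho .
\]
Average over the sites, using $d\le2$, $|x-x'|_1\le\rho$ and Assumption \ref{A1}(b) with $u=\log(1/\rho)$. This gives (iv) with $\omega(\rho)=\rho\log(1/\rho)+K\rho+2Ke^{-(\log\rho)^2/K}$.
\end{proof}

\begin{lemma}\label{tame}
Given $M,N,\eta$, there are $\Gamma$ and $\kappa_0$ such that the following holds for each $\kappa\le\kappa_0$ and small $\delta$. For every path $x$ on $[0,N]$ with $S_\kappa(x)\le M$, there is a path $y$ with a control $g\le\Gamma$ such that
\[
y_0=x_0,\qquad\sup_t|y_t-x_t|\le\eta,\qquad J(y,g)\le S_\kappa(x)+\eta .
\]
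The same statement holds with $S$ in place of $S_\kappa$.
\end{lemma}

\begin{proof}
1) Put $x_t=x_0$ for $t<0$. On $[0,\rho]$, let $y$ be the segment from $x_0$ to $(1-\rho)x_0$, with the control of Lemma \ref{det}(iv). For $t\ge\rho$, let
\[
y_t=\frac{1-\rho}\rho\int_{t-2\rho}^{t-\rho}x_s\,ds .
\]
By Lemma \ref{det}(ii), $|y_t-x_s|\le\omega_1(\rho)$ for $|t-s|\le2\rho$, where $\omega_1$ depends only on $K,M$ and $\omega_1(0+)=0$. For each $t$, use the convexity of $L^{c_\kappa(y_t)}$, and then Lemma \ref{det}(i) with $a=c_\kappa(x_s)$. The times $s<0$ contribute an action of at most $K\rho$, and we obtain
\[
\int_\rho^NL^{c_\kappa(y_t)}(y_t,\dot y_t)\,dt\le\rho KN+\lambda^{-1}\big(S_\kappa(x)+K\rho+2C_\lambda KN\omega_1(\rho)\big).
\]
Choose $\lambda$ close to $1$ and then $\rho$ small, so that $\omega_1(\rho)\le\eta$ and the right-hand side plus $\omega(\rho)$ is at most $S_\kappa(x)+\eta/2$. These choices do not depend on $\kappa$.

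2) On $[\rho,N]$, let $g$ be the optimal control for the rates $c_\kappa$. It satisfies $g_i^+g_i^-\le K^2$. Since $|\dot y_i|\le2/\rho$ and $|y_i|\le1-\rho$, it is bounded by $\Gamma=(2/\rho+2K)/\rho$. So is the control on $[0,\rho]$. Finally,
\[
\ell(g,c)\le\ell(g,c_\kappa)+\Gamma(\log(\kappa/c))_+ .
\]
Passing from $c_\kappa$ to $c$ thus costs at most $2\Gamma N(Ke^{-(\log\kappa)^2/K}+\delta)$, which is small for small $\kappa$ and $\delta$. The last assertion follows from $S_\kappa\le S+\kappa N$.
\end{proof}

\noindent{\bf 2.3. The large deviation bounds.} We write $\Ent$ for relative entropy.

\begin{lemma}\label{entropy}
Given $\Gamma,N,\eta$, the following holds for small $\delta$. Let $y$ be a path on $[0,N]$ that starts at a configuration $\sigma$ and has a control $g\le\Gamma$. Let $\Q$ be the law on $[0,N]$ of independent spins started at $\sigma$ with flip rates $g_t^\pm$. Then $\sigma_t$ has law $\pi_{y_t}$ under $\Q$, and
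\[
\Ent(\Q\,|\,\PP_\sigma)\le n(J(y,g)+\eta),\qquad\Q(\|\sigma-y\|_N>\eta)\le\eta .
\]
\end{lemma}

\begin{proof}
1) The mean of $\sigma_t$ solves the same linear equation as $y_t$, which gives the first claim. Hence $\E_\Q\|\sigma_t-y_t\|\le2\delta$ by Lemma \ref{width}. Girsanov's formula gives
\[
\frac1n\Ent(\Q\,|\,\PP_\sigma)=\E_\Q\int_0^N\sum_\pm\Big[\frac{1\mp\sigma_t}2\,\ell(g_t^\pm,c^\pm(\sigma_t))\Big]dt .
\]
With $c(y_t)$ in place of $c(\sigma_t)$, the right-hand side equals $J(y,g)$. For numbers $c,c'>0$ and $g\le\Gamma$,
\[
\ell(g,c)-\ell(g,c')\le(1+\Gamma/\sqrt\delta)\,|c-c'|+\Gamma\big(\log(\sqrt\delta/c)\big)_+ .
\]
By Assumption \ref{A1}, the error of the replacement therefore tends to $0$ with $\delta$.

2) Divide $[0,N]$ into intervals of length $h$. The number of flips in each is dominated by a Poisson variable with mean $\Gamma nh$. With probability tending to $1$ as $n\to\infty$, all these numbers are at most $2\Gamma nh$. Then $\sigma-y$ varies by at most $\sqrt{8\Gamma h}+2\Gamma h$ in each interval. Choose $h$ to make this at most $\eta/2$, and apply Markov's inequality at the endpoints of the intervals.
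\end{proof}

\begin{theorem}\label{ldp}
Given $M,N,\eta$, the following holds for small $\delta$ and every configuration $\sigma$.

(i) For each $s\in[0,M]$, with $\PP_\sigma$-probability at least $1-e^{-n(s-\eta)}$ there is a path $x$ on $[0,N]$ with $x_0=\sigma$, $S(x)\le s$ and $\|\sigma-x\|_N\le\eta$.

(ii) Every path $x$ on $[0,N]$ with $x_0=\sigma$ and $S(x)\le M$ satisfies
\[
\PP_\sigma(\|\sigma-x\|_N\le\eta)\ge e^{-n(S(x)+\eta)} .
\]
\end{theorem}

\begin{proof}
1) For (ii), apply Lemmas \ref{tame} and \ref{entropy} with an accuracy $\eta'\le\eta/2$. For the event $E$ in (ii), the entropy inequality gives
\[
-\log\PP_\sigma(E)\le\frac{\Ent(\Q\,|\,\PP_\sigma)+\log2}{\Q(E)}\le\frac{n(S(x)+2\eta')+\log2}{1-\eta'} .
\]
It remains to take $\eta'$ small.

2) For (i) we may assume $s>\eta$. Choose $\lambda$ with $M(1/\lambda-1)\le\eta/8$. Then choose $\rho\le\eta/8$ and $\kappa$ such that $2C_\lambda N(4K\rho+\kappa)/\lambda\le\eta/8$ and Lemma \ref{tame} applies with accuracy $\eta/4$.

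Divide $[0,N]$ into equal intervals so short that, outside an event of probability $e^{-n(M+1)}$, none contains more than $\rho^2n/4$ flips. By Poisson tail bounds, their number can be chosen independently of $n$. Outside that event, $\sigma_t$ moves by at most $\rho$ in each interval.

Assign to each interval the center of one of the balls in Lemma \ref{width}(ii). The corresponding \emph{tube} is the event that, on each interval, $\sigma_t$ stays within $\|\cdot\|$-distance $2\rho$ of its center. The tubes cover the complement of the exceptional event. For small $\delta$ there are at most $e^{\eta n/4}$ of them. We may therefore discard the tubes of probability less than $e^{-n(s-\eta/2)}$.

3) Let $E$ be a remaining tube and put $x_t=\E_\sigma(\sigma_t\,|\,E)$. This is a Lipschitz path from $\sigma$. Since balls are convex, $\|\sigma-x\|_N\le4\rho$ on $E$. For a bounded measurable deterministic function $\theta_t$, the variable
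\[
Z=\exp\Big(n\int_0^N\lambda\langle\theta_t,d\sigma_t\rangle-n\int_0^NH(\sigma_t,\lambda\theta_t)\,dt\Big)
\]
has mean $1$. By Jensen's inequality, $\E_\sigma(\log Z\,|\,E)\le-\log\PP_\sigma(E)\le n(s-\eta/2)$. On $E$, Lemma \ref{det}(i) gives
\[
H(\sigma_t,\lambda\theta_t)\le\lambda H^{c_\kappa(x_t)}(\sigma_t,\theta_t)+2C_\lambda(4K\rho+\kappa),
\]
and the right-hand side is affine in $\sigma_t$. Taking conditional expectations, we find
\[
\int_0^N\big(\langle\theta_t,\dot x_t\rangle-H^{c_\kappa(x_t)}(x_t,\theta_t)\big)\,dt\le\frac{s-\eta/2}\lambda+\frac\eta8\le s-\frac\eta4 .
\]
The supremum of the left-hand side over $\theta$ is $S_\kappa(x)$. Lemma \ref{tame} now provides a path from $\sigma$ with action at most $s$ that is within $4\rho+\eta/4\le\eta$ of every trajectory in $E$.
\end{proof}

\noindent{\bf Remark.} Suppose that each rate of the chain is multiplied by a function of the configuration with values in $[e^{-\delta},e^\delta]$. The logarithm of the density between the two laws on $[0,N]$ is then bounded in absolute value by $\delta(F+2KNn)$, where $F$ is the number of flips. By Poisson tail bounds, Lemma \ref{entropy} and Theorem \ref{ldp} remain valid, and so do the results deduced from them below. In particular, the self-couplings may be deleted in \eqref{hop}.

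\section{Proof of the main result}

We now add Assumption \ref{A2}, and constants may also depend on $t_0$. The first lemma is deterministic and does not use Assumption \ref{A1}(c).

\begin{lemma}\label{flow}
(i) There are $\rho_0,v_0>0$ such that every path that starts within $\rho_0$ of $\OO$ and has action at most $v_0$ satisfies $D_t\le-\frac12$ at all times $t\ge T$. In particular, $V(-\frac12)\ge v_0$.

Given $\rho,\eta\in(0,1)$, each of the following holds for some $N$ and small $\delta$.

(ii) Every path on $[0,N]$ with action at most $K+1$ and with $D_t\le\frac12$ on $[T,N]$ comes within $\rho$ of $\OO$.

(iii) For $|s|\le\frac14$, the infimum $V(s)$ is attained up to $\eta$ by a path of duration at most $N$.

(iv) If $m\in\OO$ and the solution started at $x_0$ has $D_T\le1$, there is a path from $x_0$ to $m$ of duration exactly $N$ and action at most $\eta$.
\end{lemma}

\begin{proof}
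1) By Lemma \ref{det}(iii) and Gronwall's inequality, there are $\rho_1,s_1\in(0,1)$ such that $D\le-\frac12$ for every path on $[0,T]$ that starts within $\rho_1$ of $\OO$ and has action at most $s_1$. Put $\rho_0=\frac12\rho_1e^{-5Kt_0(\rho_1/2)}$ and $t_1=t_0(\rho_0/2)$. A solution starting within $\rho_0$ of $\OO$ stays within $\rho_1/2$ forever, and it is within $\rho_0/2$ at time $t_1$.

Choose $v_0\le s_1$ so that paths of action at most $v_0$ follow the flow up to $\rho_0/2$ on intervals of length $t_1$. By induction, a path as in (i) is within $\rho_0$ of $\OO$ at the multiples of $t_1$, and within $\rho_1$ at all times. This proves (i).

2) Cut $[0,N]$ into intervals of length $T+t_0(\rho/2)$. For large $N$, one of them carries so little action that the path follows a solution there up to $\min(\rho/2,1/(2K))$. This solution has $D_T\le1$, and (ii) follows.

3) Take a path admissible in \eqref{V} with action at most $V(s)+\eta/2$. Put in front of it a solution in $\OO$ of duration $T$. Now $D_t$ is continuous in $t$ and $D_T\le-1$. We may therefore stop the path at a time $t$ such that $D_t>s$ and all values up to then are at most $\frac12$.

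Let $N'$ be given by (ii) for some $\rho$ with $\omega(\rho)\le\eta/4$. If $t>N'+T$, the path comes within $\rho$ of $\OO$ during $[t-T-N',t-T]$. Replace everything before that moment by a segment from $\OO$. This proves (iii).

4) Take $\rho$ as in step 3. Follow the flow for time $t_0(\rho)$, and then a segment to $\OO$. If $\OO$ is an equilibrium, stay there. Otherwise run along $\OO$ for a time $u$ with $\gamma$ times the natural speed, where $\gamma\in[1,1+K/u]$ is chosen so as to end at $m$. The control $\gamma c^\pm$ costs at most $uK(\gamma-1)^2\le K^3/u$. Taking $u$ large proves (iv).
\end{proof}

\begin{prop}\label{estimates}
Given $\eta\in(0,\frac14)$, there are $C,c_1>0$ such that the following holds for small $\delta$.

(i) $\E_\sigma\tau\le Ce^{n(V(\eta)+\eta/2)}$ for every $\sigma$.

(ii) $\PP_\sigma(t\le\tau\le t+u)\le e^{-c_1n}+2ue^{-n(V(-\eta)-\eta/2)}$ for $\sigma\in\G$, $t\ge0$ and $u\ge1$.

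(iii) The chains started at any two configurations can be coupled so that their lifetimes satisfy
\[
\PP\big(\tau\ne\tau',\ \min(\tau,\tau')>Ce^{2\eta n}\big)\le\exp(-e^{\eta n}).
\]
\end{prop}

\begin{proof}
1) From every $\sigma$ there is a path of bounded duration and of action at most $V(\eta)+\eta/4$ on which $D_t>\eta$ at some time. If the solution from $\sigma$ has $D_T>1$, we take this solution. Otherwise we concatenate the paths in parts (iv) and (iii) of Lemma \ref{flow}. Extend all these paths by the flow to a common duration $N$. Theorem \ref{ldp}(ii), with accuracy $\eta/(4K)$, gives $\PP_\sigma(\tau\le N)\ge e^{-n(V(\eta)+\eta/2)}$ for all $\sigma$. The Markov property yields (i).

2) Take $N$ from Lemma \ref{flow}(ii) for some $\rho$ with $\omega(\rho)\le\eta/8$, and let $t\ge N+T+1$. Suppose that $t\le\tau\le t+1$, and that a path $x$ stays within $\|\cdot\|$-distance $\eta/(4K)$ of the trajectory on $[t-N-T-1,t+2]$. Then $D_{t'}(x)\le\eta$ for $t'<t$, while $D_{t'}(x)>-\eta$ for some $t'\in[t,t+2]$.

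If $S(x)\le K+1$, the path comes within $\rho$ of $\OO$ before time $t-T$. Joining it to $\OO$ by a segment shows that $S(x)>V(-\eta)-\eta/4$. This also holds if $S(x)>K+1$, because $V(-\eta)\le K$. The Markov property and Theorem \ref{ldp}(i) give
\[
\PP_\sigma(t\le\tau\le t+1)\le e^{-n(V(-\eta)-\eta/2)} .
\]

It remains to treat the initial period. By Lemma \ref{det}(iii), there is $c_1>0$ such that paths on $[0,N+T+2]$ with action at most $2c_1$ follow the flow up to $1/(8K)$. If such a path starts in $\G$, it has $D_t\le-\frac38$ throughout. Theorem \ref{ldp}(i), with accuracy $\min(c_1,1/(8K))$, gives $\PP_\sigma(\tau\le N+T+1)\le e^{-c_1n}$ for $\sigma\in\G$. This proves (ii).

3) Call $\sigma$ \emph{attracted} if the solution started there has $D_T\le1$. Fix $m\in\OO$ and a small $\rho$, and put $m'=(1-\rho/2)m$. By Lemmas \ref{flow}(iv) and \ref{tame}, an attracted configuration is joined to a point within $\rho/2$ of $m$ by a path with bounded control and small cost. Append the segment to $m'$, whose control is also bounded. The total duration $N$ and the bound on the control do not depend on $\sigma$, and we may assume $N\ge T$.

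Let $\mu$ be the law of $\sigma_N$ under $\PP_\sigma$, and write $\pi=\pi_{m'}$. Relative entropy decreases under projection, so with suitable accuracies Lemma \ref{entropy} gives $\Ent(\pi\,|\,\mu)\le\eta n/3$. Since $\E_\pi(\log(\pi/\mu))_-\le1$, we get $\E_\pi(\log(\pi/\mu))_+\le\eta n/3+1$. If $\mu'$ belongs to a second attracted configuration, Jensen's inequality gives
\[
\sum_{\sigma}\min(\mu(\sigma),\mu'(\sigma))\ge\exp\Big(-\E_\pi\max\Big(\log\frac\pi\mu,\log\frac\pi{\mu'}\Big)\Big)\ge e^{-2\eta n/3-2}\ge e^{-\eta n}.
\]
If $\sigma$ is not attracted, then $\PP_\sigma(\tau\le T)\ge e^{-\eta n}$ by Theorem \ref{ldp}(ii).

4) Run the two chains in blocks of length $N$. If they agree at the start of a block, move them together. Otherwise use a maximal coupling of their positions at the end of the block. By step 3, given the past, the probability that they have met or that one lifetime has ended by the end of the block is at least $e^{-\eta n}$. The probability that neither happens in $\lceil e^{2\eta n}\rceil$ blocks is at most $\exp(-e^{\eta n})$. If the chains have met by time $u$ and both lifetimes exceed $u+T$, then $\tau=\tau'$. This proves (iii).
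\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1) The lower bound on $V(-\eta)$ is Lemma \ref{flow}(i). As $V$ is nondecreasing, we may assume $\eta\le v_0/4$. Put $u=Ce^{2\eta n}$. By Proposition \ref{estimates}, there is $\zeta=e^{-c_2n}$, with $c_2>0$, that bounds both the probability in part (iii) and $\PP_\sigma(t\le\tau\le t+u)$ for all $t\ge0$ and $\sigma\in\G$.

Fix $\sigma\in\G$; step 4 shows that this set is nonempty. Let $F(t)=\PP_\sigma(\tau>t)$. The coupling shows that, for every configuration $\sigma'$ and every $t$,
\begin{equation}\label{compare}
-2\zeta-\PP_{\sigma'}(\tau\le u)\le\PP_{\sigma'}(\tau>t)-F(t)\le2\zeta .
\end{equation}
Let $\tau^s$ be the lifetime of the trajectory shifted by $s$. Then $\tau\le s+\tau^s$, with equality if $\tau>s+T$. Hence $F(s+t)$ differs from $\PP_\sigma(\tau>s,\tau^s>t)$ by at most $\zeta$, and $\PP_\sigma(\tau>s,\tau^s\le u)\le\zeta$. The Markov property and \eqref{compare} now give
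\[
|F(s+t)-F(s)F(t)|\le4\zeta\qquad(s,t\ge0).
\]

2) The atoms of $\tau$ have mass at most $\zeta$, so there is $s>0$ with $\sqrt\zeta\le1-F(s)\le2\sqrt\zeta$. Define $\bar\tau$ by $e^{-s/\bar\tau}=F(s)$. By induction on $k$,
\[
|F(ks)-F(s)^k|\le\frac{4\zeta}{1-F(s)}\le4\sqrt\zeta .
\]
Monotonicity yields $\sup_t|F(t)-e^{-t/\bar\tau}|\le6\sqrt\zeta$. By \eqref{compare}, the same holds from every point of $\G$, with $9\sqrt\zeta$ on the right.

3) Inequality \eqref{compare} also gives $\PP_{\sigma'}(\tau>\bar\tau)\le\frac12$ for all $\sigma'$, and hence $\PP_{\sigma'}(\tau>k\bar\tau)\le2^{-k}$. Use step 2 for $t\le n\bar\tau$ and this bound beyond. Integrating in $t$ proves the second estimate in \eqref{law}.

The upper bound in \eqref{exponent} now follows from Proposition \ref{estimates}(i). Since $\PP_\sigma(\tau\le\bar\tau)\ge\frac12$, the lower bound follows from part (ii) with $t=0$ and $u=\max(\bar\tau,1)$.

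4) Finally, let $m\in\OO$, and let $\sigma$ have law $\pi_m$. Put $x_t=\varphi_t(\sigma)$, $y_t=\varphi_t(m)$ and
\[
z_t=y_t+w_t(\sigma-m),\qquad w_t=\exp\Big(-\int_0^t(c^++c^-)(y_s)\,ds\Big).
\]
The entries of $w_t$ are at most $e^{-t/K}$, and those of $\dot w_t$ are bounded by $K$. Lemma \ref{width}(i), applied to $\sigma$ and to $\dot w_t\sigma$, gives $\E\|z-y\|_N\le2\delta(1+KN)$. The path $z$ solves \eqref{ode} with the rates $c(y_t)$, so $|\dot z-b(z)|\le4K\|z-y\|$. Therefore
\[
\sup_{t\le N}|x_t-z_t|\le C(K,N)\|z-y\|_N .
\]
Choose $N$ with $2e^{-(N-T)/K}\le\rho_0/2$. For small $\delta$, with probability at least $1-\eta$ we have $\|x-y\|_N\le1/(2K)$ and $|x_{N-T}-y_{N-T}|\le\rho_0$. The first inequality gives $D_t(x)\le-\frac12$ for $t\le N$. The second gives it for $t\ge N$, by Lemma \ref{flow}(i). Thus $\pi_m(\G)\ge1-\eta$.
\end{proof}

\section{Asymmetric networks}

\noindent{\bf 4.1. Random patterns.} We first check the two assumptions, and then compare the costs of forgetting in the random and the reference network.

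\begin{proof}[Proof of Theorem \ref{hopfield}]
1) Fix a Lipschitz function $\psi:\R^k\to\R$ and numbers $\Lambda>0$, $\gamma\in(0,1)$. If $\alpha$ is small, then outside an event of exponentially small probability
\begin{equation}\label{ulln}
\|[\xi\xi^\top]-{\rm Id}\|_{\rm op}\le\gamma,\qquad
\sup_{|z_l|_2\le\Lambda}\big|[\psi((\xi\cdot z_l)_{l\le k})]-\E\psi((\xi\cdot z_l)_{l\le k})\big|\le\gamma .
\end{equation}
The first bound is the standard estimate for sample covariances of subgaussian vectors \cite[Theorem 4.6.1]{Ve}. When it holds, both averages in the second bound are Lipschitz in $z$, uniformly in $p$. It thus suffices to consider a net of $C^p$ points. At each point the summands are independent and uniformly subgaussian, and a union bound applies. We use \eqref{ulln} for finitely many choices of $\psi,\Lambda,\gamma$, none of which depends on $n$, $p$ or $A$.

Take $\Xi=\{\frac12(\xi(i)\cdot z)_i:|z|_2\le1\}$. Then $\|x\|=\frac12|X(x)|_2$ and $\E\|\varepsilon\|\le\sqrt{p/n}$, which gives parts (a) and (c) of Assumption \ref{A1} with a larger $K$. In terms of the field $h=\xi\cdot AX$, we have $\log(1/c_i^\pm)\le1+2|h_i|$. By Hoeffding's inequality, the reference network satisfies (b) with $\delta=0$. For the random network, (b) follows from \eqref{ulln} on a finite grid of values of $u$, since its left-hand side is nonincreasing and $1$-Lipschitz in $u$.

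2) Along solutions of the random network, $\dot X=B_n(X)$, where $B_n(X)=[\xi\tanh(\xi\cdot AX)]-X$. We claim that $B_n-B$ and $B_n'-B'$ are uniformly small on $\{|X|_2\le2\}$. For this we must control the averages of
\[
(\xi\cdot z)\tanh(\xi\cdot AX)\qquad\text{and}\qquad(\xi\cdot z)^2\cosh^{-2}(\xi\cdot AX)
\]
for unit vectors $z$. After truncating $\xi\cdot z$ at $\pm U$, with $U\ge1$, we can apply \eqref{ulln}. The truncation errors are at most $[(\xi\cdot z)^2]-[\min((\xi\cdot z)^2,U^2)]$. For large $U$, this is uniformly small by the two parts of \eqref{ulln}. The claim follows.

The matrix $B'$ is Lipschitz in $X$, uniformly in $p$, by Khintchine's inequality. The Hilbert norm given by $|Y|_*^2=\int_0^\infty|e^{tB'(X^*)}Y|_2^2\,dt$ is equivalent to $|\cdot|_2$, with constants depending only on $K$. It satisfies $2\langle B'(X^*)Y,Y\rangle_*=-|Y|_2^2$. Hence
\[
\langle B_n(X)-B_n(Y),X-Y\rangle_*\le-\tfrac14|X-Y|_2^2
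\]
in a $|\cdot|_*$-ball around $X^*$ whose radius depends only on $K$. Since $B_n(X^*)$ is small, this ball is invariant. It is contracted exponentially to a zero $X^n$ of $B_n$, and $|X^n-X^*|_2$ is arbitrarily small for small $\alpha$. As $\dot x=\tanh(\xi\cdot AX)-x$, the corresponding solutions converge exponentially in $|\cdot|$ to $m=\tanh(\xi\cdot AX^n)$.

Take $\OO=\{m\}$ and
\[
D(x)=\frac2r\Big(\inf_{t\le T}|X(x_t)-X^*|_2-r\Big).
\]
If $R$ is small in terms of $K$, parts (a) and (b) of Assumption \ref{A2} hold, and $|X(\sigma)-X^*|_2\le Rr$ implies $\sigma\in\G$. For part (c), go from $m$ to the equilibrium $0$ along two segments and stay there. The constants depend only on $K,r,T$. The same argument verifies Assumption \ref{A2} for the reference network.

3) Let $V^{(1)},V^{(2)}$ be the functions \eqref{V} of the two networks, in either order. We claim that, for any small $\eta'>0$ and sufficiently small $\alpha$,
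\begin{equation}\label{transfer}
V^{(2)}(s-\eta')\le V^{(1)}(s)+\eta'\qquad(|s|\le\tfrac14).
\end{equation}
In the reference network, $V(s)=W(r+rs/2)$. Thus \eqref{transfer} and Theorem \ref{main} will complete the proof.

Lemmas \ref{flow}(iii) and \ref{tame} give constants $N,\Gamma$ and a path $y$ on $[0,N]$ in the first network. It starts at the equilibrium, has $D_t(y)>s-\eta'/2$ for some $t$, and has a control $g\le\Gamma$ of cost at most $V^{(1)}(s)+\eta'/2$. Put $u_l=lN/k$ and $X_l=X(y_{u_l})$. In either network, for a path $y'$ with arbitrary starting point and with control $g'\le\Gamma$, define
\[
\Phi(y',g')=\widehat J(y',g')+\Lambda|y'_0-\tanh(\xi\cdot AX^*)|_1+\Lambda\sum_{l<k}|X(y'_{u_l})-X_l|_2 .
\]
Here $\widehat J$ is the cost computed with the field frozen at $\xi\cdot AX_l$ on $[u_l,u_{l+1})$.

In the variables $y'$ and $(1\mp y')g'^\pm$, both $\Phi$ and its domain are convex. Write $\Lambda|Y|_2=\max_{|z|_2\le\Lambda}z\cdot Y$ and apply the minimax theorem. The minimization then splits over the sites:
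\[
\inf\Phi=\max_{|z_l|_2\le\Lambda}\Big\{\big[\psi\big(\xi\cdot AX^*,(\xi\cdot AX_l)_l,(\xi\cdot z_l)_l\big)\big]-\sum_lz_l\cdot X_l\Big\}.
\]
The function $\psi$ is the value of the one-site problem and depends only on $\Gamma,N,k,\Lambda$. It is Lipschitz, because $\ell(g,\frac12(1\pm\tanh h))$ is $(2\Gamma+1)$-Lipschitz in $h$ for $g\le\Gamma$. By \eqref{ulln}, we may assume that the values of $\inf\Phi$ in the two networks differ by at most $\gamma$.

4) Along paths with control at most $\Gamma$, we have $|\dot X|_2\le4\Gamma$. Hence, with $C$ independent of $k$ and $\Lambda$,
\[
|J(y',g')-\widehat J(y',g')|+\sup_t|X(y'_t)-X(y_t)|_2\le C\Big(\frac1k+\max_{l<k}|X(y'_{u_l})-X_l|_2\Big).
\]
Testing the first network with $(y,g)$, we find a pair $(y',g')$ in the second with
\[
\Phi(y',g')\le J(y,g)+C/k+C\Lambda|X^n-X^*|_2+2\gamma .
\]
Choose $k$ and $\Lambda$ large, and then $\gamma$ and $\alpha$ small. Since $\widehat J\ge0$, the quantities multiplied by $\Lambda$ in $\Phi(y',g')$ are $O(1/\Lambda)$. Thus $D_t(y')>s-\eta'$ and $S(y')\le J(y,g)+\eta'/4$. Moreover, the equilibrium of the second network is joined to $y'_0$ by a segment of action at most $\eta'/4$. This proves \eqref{transfer}.
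\end{proof}

\noindent{\bf 4.2. Directed graphs.} Here we compute $V$ by finding a function $U$ with $H(x,\nabla U)\le0$.

\begin{proof}[Proof of Theorem \ref{directed}]
1) Take $\Xi=\{P^\top z:|z|\le1\}$. Then $\|x\|=|Px|\ge|[x]|$ and $\E\|\varepsilon\|\le\delta$. The rates are bounded below and $n\ge\delta^{-2}$, so Assumption \ref{A1} holds, with $\delta=0$ in part (b).

Write $u=[x]$ and $y=x-u$, and suppose $\beta s_0\le\frac12$. Along solutions, $\frac d{dt}|y|\le-|y|/2$, and therefore $|\dot u-\tanh\beta u+u|\le e^{-t/2}$. Choose $T$ with $e^{-T/2}<\tanh(\beta a/2)-a/2$. Solutions with $u_T\ge a/2$ then converge uniformly to the constant vector $m_\beta$, which we take as the memory. Put
\[
D(x)=\frac1r\Big(a-\inf_{t\le T}[x_t]\Big),\qquad r=\tfrac12\min(a,m_\beta-a).
\]
Parts (a) and (b) of Assumption \ref{A2} hold, and the configuration $\sigma\equiv1$ belongs to $\G$. The lifetime is the maximum of $T$ and the time in the theorem. It therefore suffices to prove
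\[
V(s)=f(a-rs)-f(m_\beta)\qquad(|s|\le1).
\]

2) For the upper bound, leave $m_\beta$ along a short segment of constant vectors. Then follow the constant vectors with $\dot u=u-\tanh\beta u$. The maximizer in $L$ is $\theta=f'(u)$, and $H$ vanishes there. The action of this part is thus the increase of $f$.

3) For the lower bound, let $\gamma\in(0,1]$ and $s_0=\gamma/(2\beta)$, and put
\[
U(x)=[I(x)]-\tfrac\beta2u^2-\tfrac\gamma2|y|^2 .
\]
Since $I''\ge1$, we have $U(x)\ge f(u)$, with equality for constant vectors. The gradient for $\langle\cdot,\cdot\rangle$ is $\nabla U=\artanh x-w$, where $w=\beta u+\gamma y$. Inserting it into $H$ gives
\[
H(x,\nabla U)=\big[\cosh^2w\,(x-\tanh w)(\tanh(w+d)-\tanh w)\big],\qquad d=\beta Py-\gamma y .
\]
We have $[d]=0$, $|d|\le\frac32\gamma|y|$ and $\langle y,d\rangle\le-\frac\gamma2|y|^2$. The entries of $w$ are bounded by $\beta+2$, so Taylor's formula yields
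\[
H(x,\nabla U)\le\langle x-\tanh w,d\rangle+C(\beta)|d|^2\le\langle y,d\rangle+\gamma|y||d|+C(\beta)|d|^2 .
\]
This is nonpositive if $\gamma$ is small in terms of $\beta$.

Hence the action of a path in the interior of $\C$ is at least the increase of $U$ along it. A path from $m_\beta$ with bounded control stays in the interior, so Lemma \ref{tame} extends this bound to all paths from $m_\beta$. Any path admissible for $V(s)$ passes through a point with $u=a-rs$. Its action is therefore at least $f(a-rs)-f(m_\beta)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{adH} M. an der Heiden, \emph{Metastability of Markov chains and in the Hopfield model}, PhD thesis, TU Berlin, 2007.
\bibitem{Au} F. Augeri, A transportation approach to the mean-field approximation, \emph{Probab. Theory Related Fields} 180 (2021).
\bibitem{BBI1} A. Bianchi, A. Bovier, D. Ioffe, Sharp asymptotics for metastability in the random field Curie--Weiss model, \emph{Electron. J. Probab.} 14 (2009).
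\bibitem{BBI2} A. Bianchi, A. Bovier, D. Ioffe, Pointwise estimates and exponential laws in metastable systems via coupling methods, \emph{Ann. Probab.} 40 (2012).
\bibitem{BEGK} A. Bovier, M. Eckhoff, V. Gayrard, M. Klein, Metastability in stochastic dynamics of disordered mean-field models, \emph{Probab. Theory Related Fields} 119 (2001).
\bibitem{CGOV} M. Cassandro, A. Galves, E. Olivieri, M. E. Vares, Metastable behavior of stochastic dynamics: a pathwise approach, \emph{J. Stat. Phys.} 35 (1984).
\bibitem{CD} S. Chatterjee, A. Dembo, Nonlinear large deviations, \emph{Adv. Math.} 299 (2016).
\bibitem{Co} F. Comets, Nucleation for a long range magnetic model, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23 (1987).
\bibitem{CoD} N. Cook, A. Dembo, Large deviations of subgraph counts for sparse Erd\H os--R\'enyi graphs, \emph{Adv. Math.} 373 (2020).
\bibitem{CR} A. C. C. Coolen, Th. W. Ruijgrok, Image evolution in Hopfield networks, \emph{Phys. Rev. A} 38 (1988).
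\bibitem{CDG} F. Coppini, H. Dietert, G. Giacomin, A law of large numbers and large deviations for interacting diffusions on Erd\H os--R\'enyi graphs, \emph{Stoch. Dyn.} 20 (2020).
\bibitem{Cs} I. Csisz\'ar, Sanov property, generalized $I$-projection and a conditional limit theorem, \emph{Ann. Probab.} 12 (1984).
\bibitem{DG} D. A. Dawson, J. G\"artner, Large deviations, free energy functional and quasi-potential for a mean field model of interacting diffusions, \emph{Mem. Amer. Math. Soc.} 78 (1989).
\bibitem{DRW} P. Dupuis, K. Ramanan, W. Wu, Large deviation principle for finite-state mean field interacting particle systems, preprint, 2016.
\bibitem{El} R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, \emph{Geom. Funct. Anal.} 28 (2018).
\bibitem{FW} M. I. Freidlin, A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
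\bibitem{H} J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, \emph{Proc. Natl. Acad. Sci. USA} 79 (1982).
\bibitem{LM} E. L\"ocherbach, P. Monmarch\'e, Metastability for systems of interacting neurons, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 58 (2022).
\bibitem{MOS} F. Martinelli, E. Olivieri, E. Scoppola, Small random perturbations of finite- and infinite-dimensional dynamical systems: unpredictability of exit times, \emph{J. Stat. Phys.} 55 (1989).
\bibitem{OR} R. I. Oliveira, G. H. Reis, Interacting diffusions on random graphs with diverging average degrees: hydrodynamics and large deviations, \emph{J. Stat. Phys.} 176 (2019).
\bibitem{S} M. Shkolnikov, Metastability in the generalized Hopfield model with finitely many patterns, arXiv:0903.3050.
\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
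\end{thebibliography}

\end{document}
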